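# List Decoding Implies Proximity Gaps for Reed–Solomon Codes with Subfield Evaluation Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A proximity gap for a Reed–Solomon (RS) code is known to force small decoding lists. We prove a converse, in every characteristic, for codes whose evaluation domain lies in a subfield. Let $\mathbb F$ be a finite extension of $\mathbb F_q$, consider the RS code of rate $\rho$ over $\mathbb F$ on any $n$ points of $\mathbb F_q$, and let $\delta<1-\rho-\eta$. Suppose that the code of rate $\rho+\eta$ on the same points has lists of size at most $L$ at radius $\delta$. Then on every line of $\mathbb F$-valued words, mutual correlated agreement at the same radius $\delta$ fails at no more than $q^{4/\eta}+2L$ points. The bound is useful when the extension degree exceeds $4/\eta$. For $q=\mathrm{poly}(n)$ it follows that polynomial list size, proximity gaps and mutual correlated agreement hold up to the same radius, at all but countably many rates.

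The main step needs no list-decoding hypothesis and holds up to capacity. Every line has a single "denominator" $g$, of degree at most $\eta n/2$, with the following property. Outside $q^{4/\eta}$ points of the line, every agreement set is a correlated agreement set for the line multiplied by $g$, with respect to the code of rate $\rho+\eta$.

Under the same list and subfield hypotheses we obtain soundness of the FRI protocol at radius $\delta$. We also obtain length-independent proximity gaps, with small loss, near the Johnson bound for algebraic geometry codes of small relative genus over constant-size extension fields. The proofs interpolate a linear relation among the Frobenius conjugates of a formal point of the line.

## 1 Introduction

Many proof systems test a batch of words for proximity to a code by testing one random linear combination [RVW13, AHIV17, BBHR18]. Soundness rests on a *proximity gap*: either every point of a line is $\delta$-close to the code, or very few are. Ben-Sasson, Carmon, Ishai, Kopparty and Saraf [BCIKS20] proved such a gap for RS codes up to the Johnson radius $1-\sqrt\rho$, by running the Guruswami–Sudan list decoder on a formal point of the line.

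Since then, proximity gaps and list decoding have advanced together. In large characteristic, Brakensiek, Chen, Putterman, Zhang and Zheng list decoded RS codes up to capacity [BCPZZ26], and their algorithm was then opened up to prove proximity gaps in the same range [Jer26, HKS26]. Goyal and Guruswami proved gaps for random and folded RS codes using the structure that makes those codes list decodable [GG25]. In small characteristic, both properties can fail just beyond the Johnson radius (see [AGG26] and the concurrent works discussed there).

These positive results use a particular *proof* of list decodability. This raises the following question (see [ABF26] for a survey of the area).

> Does a bound on the list size of an RS code, by itself, imply a proximity gap at the same radius?

The reverse implication is known [BCHKS25, CS25]. In the forward direction, Gao, Cai, Xu and Kan [GCXK25] pass from list decoding at radius $\delta$ to a gap at radius about $1-\sqrt{1-\delta}$, for any linear code. Even a code that is list decodable up to capacity gets only the Johnson radius in this way.

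We answer the question positively, up to a small change of rate, when the domain lies in a subfield and the words and challenges range over a sufficiently large extension.

### 1.1 Lists and exceptional points

Throughout, $\mathbb F$ is a finite extension of $\mathbb F_q$, and $\mathcal D\subseteq\mathbb F_q$ has size $n$. The code $\mathrm{RS}[\mathbb F,\mathcal D,k]$ consists of the evaluations of polynomials of degree at most $k$, and has rate $\rho=(k+1)/n$. A word *has degree at most $d$ on $A\subseteq \mathcal D$* if it agrees on $A$ with a polynomial of degree at most $d$. We write $L(d,\delta)$ for the largest number of codewords of $\mathrm{RS}[\mathbb F,\mathcal D,d]$ within relative distance $\delta$ of one word.

**Definition 1.1 (Exceptional point).** Let $u(Z)=u_0+Zu_1+\dots+Z^lu_l$ with $u_t\in\mathbb F^{\mathcal D}$. An element $z\in\mathbb F$ is *exceptional*, for degree $k$ and radius $\delta$, if there is a set $A\subseteq\mathcal D$ of size at least $(1-\delta)n$ on which $u(z)$ has degree at most $k$ but some $u_t$ does not.

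Let $B(k,\delta)$ be the largest number of exceptional points on a line ($l=1$). Then $B(k,\delta)/|\mathbb F|$ is the error of *mutual correlated agreement*, a notion introduced in [ACFY25]. Let $G(k,\delta)$ be the largest number of $\delta$-close points on a line that is not entirely $\delta$-close. Then $G(k,\delta)/|\mathbb F|$ is the error of the proximity gap.

If a $\delta$-close point is not exceptional, then $u_0$ and $u_1$ agree with codewords on a common set of size at least $(1-\delta)n$, and the whole line is $\delta$-close. Hence $G(k,\delta)\le B(k,\delta)$.

**Theorem 1.2 (Main Theorem: list decoding implies proximity gaps).** Let $\mathcal D\subseteq\mathbb F_q\subseteq\mathbb F$, let $\eta>0$ and $0<\delta<1-\rho-\eta$, and put $k'=k+\lfloor\eta n\rfloor$. Then
$$B(k,\delta)\ \le\ q^{4/\eta}+2L(k',\delta).$$

The radius is the same on both sides, and nothing is assumed about the characteristic or the structure of $\mathcal D$ within $\mathbb F_q$. The words take arbitrary values in $\mathbb F$. This is what protocols require, since folding moves a word out of the base field.

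The linear dependence on the list size matches the known converse. We recall its short proof in Section 7.1.

**Proposition 1.3 (cf. [BCHKS25, CS25]).** If $(1-\delta)n>k+1$ and $|\mathbb F|>n$, then
$$G(k,\delta)+1\ \ge\ \frac12\min\Big(L(k+1,\delta),\ \frac{|\mathbb F|-n}{k+1}\Big).$$

**Remark 1.1 (Field size).** Theorem 1.2 has content only when $[\mathbb F:\mathbb F_q]>4/\eta$. For $q=\mathrm{poly}(n)$ and fixed $\eta$ this allows fields of polynomial size. The theorem is asymptotic in nature, and does not improve the parameters of systems that use extensions of very small degree.

### 1.2 One radius for three properties

The authors of [BCIKS20] asked whether correlated agreement is necessary for a proximity gap, or whether one might prove gaps past the Johnson radius without it. On subfield domains it is necessary, up to the change of rate and the additive term.

**Corollary 1.4 (Proximity gaps imply correlated agreement).** In the setting of Theorem 1.2, if $2G(k',\delta)+2<(|\mathbb F|-n)/n$, then
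$$B(k,\delta)\le q^{4/\eta}+4G(k',\delta)+4 .$$

For an asymptotic statement, fix an infinite family of domains $\mathcal D_n\subseteq\mathbb F_{q_n}$ with $|\mathcal D_n|=n$ and $q_n\le n^{O(1)}$. For $R\in(0,1)$ take $k=\lfloor Rn\rfloor$. Define three radii, each as the supremum of those $\delta<1-R$ for which the stated bound holds.

- $\delta_{\rm list}(R)$: the list size of $\mathrm{RS}[\mathbb F_{q_n},\mathcal D_n,k]$ at radius $\delta$ is $n^{O(1)}$.
- $\delta_{\rm gap}(R)$: $G(k,\delta)\le n^{O(1)}$, uniformly over all finite extensions $\mathbb F$.
- $\delta_{\rm mca}(R)$: $B(k,\delta)\le n^{O(1)}$, uniformly over all finite extensions $\mathbb F$.

**Corollary 1.5 (Equality of radii).** For every such family and all $0<R<R'<1$,
$$\delta_{\rm list}(R')\le\delta_{\rm mca}(R)\le\delta_{\rm gap}(R)\le\delta_{\rm list}(R).$$
In particular, the three radii are equal for all but countably many $R$.

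When the characteristic exceeds the degree, all three radii equal $1-R$ by [BCPZZ26, Jer26, HKS26]. The corollary is new in small characteristic, and in particular for binary fields. There the radii can be as small as the Johnson radius, and their values are not known in general.

### 1.3 Correlated agreement up to a denominator

Theorem 1.2 follows from a structural statement that assumes nothing about lists.

**Theorem 1.6 (Correlated agreement up to a denominator).** Let $\mathcal D\subseteq\mathbb F_q\subseteq\mathbb F$, let $0<\eta<1-\rho$, and put $k'=k+\lfloor\eta n\rfloor$. For all $u_0,u_1\in\mathbb F^{\mathcal D}$ there are a nonzero polynomial $g\in\mathbb F[X]$ and a set $E\subseteq\mathbb F$ satisfying:

- **Size:** $\deg g\le\eta n/2$ and $|E|\le q^{4/\eta}$.
- **Agreement:** for every $z\notin E$ and every $A\subseteq\mathcal D$, if $u_0+zu_1$ has degree at most $k$ on $A$, then $gu_0$ and $gu_1$ have degree at most $k'$ on $A$.

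The polynomial $g$ depends on the line, but not on $z$ or $A$. So correlated agreement holds up to capacity in every characteristic, provided that $u_0$ and $u_1$ may be explained by rational functions with one fixed small denominator.

**Remark 1.2 (Tightness).** The denominator is necessary. The lines in the proof of Proposition 1.3 have $u_0=1/(X-b)$, which has degree at most $k'$ on no set of more than $k'+1$ points. With the superpolynomial lists of [AGG26] and a large $\mathbb F$, these lines have superpolynomially many close points. Theorem 1.6 says that, outside $q^{4/\eta}$ points, cancellation of poles is the only way for a gap to fail. The exponent must also depend on $\eta$: Appendix A shows that it cannot be less than $\log_2(1/\eta)-O(1)$.

The main theorem extends to the other combiners studied in [BCIKS20]. For curves, the exponent does not depend on the degree of the curve.

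**Theorem 1.7 (Curves and affine spaces).** In the setting of Theorem 1.2, let $L=L(k',\delta)$, $l\geq 1$, and $u_0,\dots,u_l\in\mathbb F^{\mathcal D}$.

1. Let $Q$ be the least power of $q$ with $Q\ge l\cdot n$. The curve $\sum_tZ^tu_t$ has at most $Q^{4/\eta}+2l\cdot nL$ exceptional points.
2. For uniform $(z_1,\dots,z_l)\in\mathbb F^l$, the following holds except with probability $(q^{4/\eta}+2L)/(|\mathbb F|-1)$. On every set of size at least $(1-\delta)n$ on which $u_0+\sum_{t\ge1}z_tu_t$ has degree at most $k$, every $u_t$ has degree at most $k$.

**Organization of the rest of the paper.** Section 2 outlines the proof, and Section 3 describes two applications. Section 4 proves Theorem 1.6, and Section 5 deduces Theorem 1.2. Section 6 treats curves, affine spaces and algebraic geometry codes. Section 7 proves the corollaries and the FRI bound.

## 2 Proof overview

Suppose that $u_0+zu_1$ agrees with a polynomial $P$ on a set $A$. The Frobenius map $\sigma(a)=a^q$ fixes every point of $\mathcal D$. Therefore each conjugate word
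$$\sigma^j(u_0)+\sigma^j(z)\,\sigma^j(u_1)$$
agrees with $\sigma^j(P)$ on the *same* set $A$. Moreover, a nonzero polynomial in $m$ variables with individual degrees below $q$ vanishes at $(z,\sigma z,\dots,\sigma^{m-1}z)$ for fewer than $q^m$ values of $z$. So the conjugates of one challenge behave like independent variables. We accordingly study the formal words
$$w_j=\sigma^j(u_0)+Z_j\,\sigma^j(u_1),\qquad j\in\mathbb Z .$$

**Finding a denominator.** Counting dimensions gives a relation $\sum_j h_jw_j=v$ on $\mathcal D$ among about $2/\eta$ consecutive words. The $h_j$ have $X$-degree at most $e\approx\eta n/2$, and $v$ has $X$-degree at most $k+e$. Substitute $Z_j=\sigma^j(z)$ for all $j\ne0$, and leave $Z_0$ formal. Every word except $w_0$ now has low degree on $A$, and hence so does $h_0w_0$. Since $Z_0$ is still a variable, this is a statement about the whole line.

**Making it independent of the challenge.** The multiplier $h_0$ varies with $z$, which prevents the use of a list-size bound. However, $\sigma$ shifts relations along the sequence $(w_j)$. One shift places $w_0$ at the left end of the relation, and another places it at the right end. The two resulting multipliers share no variable except $X$ and $Z_0$, so their greatest common divisor involves none of the variables being substituted. Bézout's identity shows that this common divisor is also a valid multiplier.

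**Using the list size.** With $g$ fixed, every exceptional $z\notin E$ gives a pair of codewords close to the fixed pair $(gu_0,gu_1)$. After a few more values of $z$ are discarded, this assignment is injective.

**Relationship with earlier techniques.** Treating the challenge as a formal variable is the idea of [BCIKS20]. Linear interpolation through the Frobenius conjugates of a received word is due to Guruswami and Xing [GX13], who used it to list decode subcodes of RS codes with subfield evaluation points. Rational explanations with a denominator of degree one occur in the analysis of affine combiners in [CWYZ26]. The new steps here are to give each conjugate its own variable, to leave one variable unspecialized, and to fix the denominator by comparing two opposite shifts.

## 3 Applications

### 3.1 Soundness of FRI

DEEP-FRI [BGKS20] modifies the FRI protocol [BBHR18] so that its soundness follows from a bound on list size. As noted in [BCIKS20], this link to list decoding was the advantage that it kept over FRI.

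On subfield domains the unmodified protocol has the same link. Theorem 7.1 shows that, for $\delta<1-\rho-\eta$, FRI with $r$ binary folding rounds and $t$ query repetitions accepts a $\delta$-far word with probability at most
$$r\cdot\frac{q^{4/\eta}+2L(k',\delta)}{|\mathbb F|}+(1-\delta)^t .$$
This covers both additive and multiplicative domains, and only the initial domain needs a list-size bound.

### 3.2 Algebraic geometry codes over constant-size fields

Algebraic geometry (AG) codes have unbounded length over a fixed field. A proximity gap over such a field needs a number of exceptions that is independent of the length.

Li, Xing, Yuan and Zhu [LXYZ26] obtain this, with a small loss, below half the designed distance. Up to the Johnson radius they prove a bound of $O(n)$ exceptions, with no loss. They also show that beyond half the distance a constant fraction of the field of definition can be exceptional. A constant-degree extension of that field overcomes this obstruction.

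Let $\mathcal X$ be a smooth projective geometrically irreducible curve over $\mathbb F_q$ of genus $\mathfrak g$. Let $\mathcal P$ be a set of $n$ of its $\mathbb F_q$-points, and let $\Gamma$ be an $\mathbb F_q$-divisor of degree $k\ge0$ with support disjoint from $\mathcal P$. Write $\mathcal L(\Gamma)$ for the Riemann–Roch space over the extension $\mathbb F$, and $C\subseteq\mathbb F^{\mathcal P}$ for its evaluation code.

**Theorem 3.1 (Length-independent gaps for AG codes).** Let $\delta,\eta,\tau\in(0,1)$ satisfy
$$(1-\delta)^2\ge\frac{k+2\mathfrak g}{n}+2\eta .$$
Let $u_0,u_1\in\mathbb F^{\mathcal P}$, and suppose that $u_0+zu_1$ is $\delta$-close to $C$ for more than $q^{\lceil4/\eta\rceil}+1/(\tau\eta)$ values $z\in\mathbb F$. Then $(u_0,u_1)$ agrees with a pair of codewords on at least $(1-\delta-\tau)n$ points.

For square $q$, the Garcia–Stichtenoth tower [GS95] has $\mathfrak g/n\to1/(\sqrt q-1)$. Choose first $q$ and then $[\mathbb F:\mathbb F_q]$ to be large constants. This gives, in every characteristic, asymptotically good codes over a fixed field with arbitrarily small constant error and loss, at a radius arbitrarily close to $1-\sqrt{k/n}$.

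## 4 Correlated Agreement up to a Denominator

In this section and in Sections 5 and 6.1 we have $0<\eta<1-\rho$, and we put
$$e=\lfloor\eta n/2\rfloor,\qquad m=\lceil2/\eta\rceil-1 .$$
These parameters satisfy
$$m\ge2,\quad 2m<4/\eta,\quad (m+1)(e+1)>n,\quad k+2e\le k',\quad k+2e+1<n. \tag{4.1}$$

We prove a statement for curves, of which Theorem 1.6 is a consequence.

**Theorem 4.1.** Let $u(Z)=\sum_{t=0}^lZ^tu_t$ with $l\ge1$ and $u_t\in\mathbb F^{\mathcal D}$, and let $Q$ be the least power of $q$ with $Q\ge l\cdot n$. There are a set $E\subseteq\mathbb F$ with $|E|<Q^{2m-1}$, and a nonzero $g\in\mathbb F[X,Z]$ with $\deg_Xg\le e$ and no nonconstant factor in $\mathbb F[Z]$, such that the following holds.

If $z\notin E$ and $u(z)$ has degree at most $k$ on $A\subseteq\mathcal D$, then there is $v\in\mathbb F[X,Z]$ with $\deg_Xv\le k+2e$ and
$$g(x,Z)\,u(x,Z)=v(x,Z)\qquad\text{for all }x\in A. \tag{4.2}$$

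### 4.1 Formal conjugates

Let $\sigma(a)=a^Q$. This is an automorphism of $\mathbb F$ that fixes $\mathcal D$ pointwise.

**Lemma 4.2.** Let $\Phi$ be a nonzero polynomial over $\mathbb F$ in variables $Z_a,\dots,Z_{a+s-1}$, of degree less than $Q$ in each. Then $\Phi(\sigma^az,\dots,\sigma^{a+s-1}z)=0$ for fewer than $Q^s$ values $z\in\mathbb F$.

*Proof.* Put $y=\sigma^a(z)$, which is a bijective change of variable. The condition becomes $\Phi(y,y^Q,\dots,y^{Q^{s-1}})=0$. By uniqueness of base-$Q$ expansions, distinct monomials of $\Phi$ give distinct powers of $y$. So this is a nonzero univariate polynomial of degree less than $Q^s$. ∎

Let $\mathbb K=\mathbb F(Z_j:j\in\mathbb Z)$, and extend $\sigma$ to an automorphism of $\mathbb K$ by $\sigma(Z_j)=Z_{j+1}$. Let it act on $\mathbb K[X]$ through the coefficients, and on $\mathbb K^{\mathcal D}$ coordinatewise. Because $\sigma$ fixes $\mathcal D$,
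$$\sigma(h)(x)=\sigma(h(x))\qquad\text{for }h\in\mathbb K[X],\ x\in\mathcal D. \tag{4.3}$$
Define the words
$$w_j=\sigma^j(u(Z_0))=\sum_{t=0}^lZ_j^t\,\sigma^j(u_t)\ \in\mathbb K^{\mathcal D}.$$
Polynomials multiply words pointwise. A *relation* on an interval $I\subset\mathbb Z$ is an identity
$$\sum_{j\in I}h_jw_j=v\quad\text{on }\mathcal D,$$
where $h_j,v\in\mathbb K[X]$ satisfy $\deg h_j\le e$ and $\deg v\le k+e$, and the $h_j$ are not all zero. By (4.3), applying $\sigma^{\pm1}$ to a relation on $I$ gives a relation on $I\pm1$.

**Lemma 4.3.** There is a relation on $\{0,\dots,m-1\}$ with $h_j,v\in\mathbb F[X,Z_0,\dots,Z_{m-1}]$. It can be chosen so that all these polynomials have degree at most $l(e+1)$ in each $Z$-variable, and $\deg_{Z_j}h_j\le l\cdot e$ for each $j$.

*Proof.* Consider the vectors $X^sw_j$ for $0\le s\le e$ and $0\le j<m$, together with the vectors $X^s$ for $0\le s\le k+e$. There are $(m+1)(e+1)+k>n$ of them, so they are linearly dependent in $\mathbb K^{\mathcal D}$. The vectors $X^s$ alone are independent, since $k+e<n$. Hence every dependency is a relation.

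Take a minimal dependent subfamily. By Cramer's rule, the coefficient of each of its vectors can be taken to be, up to sign, a minor of the matrix formed by the other vectors. The variable $Z_j$ occurs only in the $e+1$ vectors $X^sw_j$, and has degree at most $l$ there. A minor that gives a coefficient of $h_j$ omits one of these vectors. The degree bounds follow. ∎

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Step 1: Two multipliers for $w_0$

Let $i\ge0$ be least such that there is a relation on $\{0,\dots,i\}$. By Lemma 4.3, $i\le m-1$. The linear system defining such a relation has coefficients in $\mathbb F(Z_0,\dots,Z_i)$. So we may fix a relation with $h_0,\dots,h_i\in\mathbb F[X,Z_0,\dots,Z_i]$.

Both $h_0$ and $h_i$ are nonzero. This is immediate if $i=0$. If $i>0$ and one of them vanished, the relation or its shift would be a relation on $\{0,\dots,i-1\}$. Put
$$g^+=h_0\in\mathbb F[X,Z_0,\dots,Z_i],\qquad g^-=\sigma^{-i}(h_i)\in\mathbb F[X,Z_{-i},\dots,Z_0].$$

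Let $J=\{j:0<|j|\le i\}$. For $d\ge0$, let $W_d\subseteq\mathbb K^{\mathcal D}$ be the $\mathbb K$-span of the vectors
$$X^sw_j\quad(0\le s\le d,\ j\in J)\qquad\text{and}\qquad X^s\quad(0\le s\le k+d). \tag{4.4}$$
The chosen relation shows that $g^+w_0\in W_e$. Its shift to $\{-i,\dots,0\}$ shows that $g^-w_0\in W_e$.

#### 4.2.2 Step 2: Passing to their greatest common divisor

Let $g$ be a greatest common divisor of $g^+$ and $g^-$ in the unique factorization domain $\mathbb F(Z_0)[X,Z_j:j\in J]$. Since $g$ divides $g^+$, it involves no $Z_j$ with $j<0$. Since it divides $g^-$, it involves no $Z_j$ with $j>0$. Thus $g\in\mathbb F(Z_0)[X]$, and $\deg_Xg\le e$. Rescale it so that it lies in $\mathbb F[X,Z_0]$ and has no nonconstant factor in $\mathbb F[Z_0]$.

By Gauss's lemma, $g$ is also a greatest common divisor of $g^+$ and $g^-$ in $\mathbb K[X]$. So $g=ag^++bg^-$ for some $a,b\in\mathbb K[X]$ of degree at most $e$. Multiplication by such a polynomial maps $W_e$ into $W_{2e}$. Therefore
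$$g\,w_0\in W_{2e}. \tag{4.5}$$

#### 4.2.3 Step 3: Defining the set $E$

Choose a basis of $W_{2e}$ from among the vectors (4.4) with $d=2e$. Let $\Phi$ be a nonzero maximal minor of the matrix whose columns are this basis. Then $\Phi\in\mathbb F[Z_j:j\in J]$, and in particular $\Phi$ does not involve $Z_0$. Its degree in each variable is at most $l(2e+1)$, which is less than $l\cdot n\le Q$ by (4.1).

By (4.5) and Cramer's rule,
$$\Phi\cdot g\,w_0=\sum_{j\in J}c_jw_j+c\quad\text{on }\mathcal D, \tag{4.6}$$
where $c_j,c\in\mathbb F[X,Z_{-i},\dots,Z_i]$ satisfy $\deg_Xc_j\le2e$ and $\deg_Xc\le k+2e$.

Let $E$ be the set of $z\in\mathbb F$ such that $\Phi$ vanishes at $(\sigma^jz)_{j\in J}$. Lemma 4.2 gives $|E|<Q^{2i+1}\le Q^{2m-1}$.

#### 4.2.4 Step 4: Substituting for every variable but $Z_0$

Let $z\notin E$, and suppose that $u(z)$ agrees on $A$ with a polynomial $P$ of degree at most $k$. In (4.6) substitute $Z_j=\sigma^j(z)$ for all $j\in J$.

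The left side becomes a nonzero constant times $g(x,Z_0)u(x,Z_0)$. On the right side, $w_j$ becomes $\sigma^j(u(z))$, which by (4.3) agrees on $A$ with $\sigma^j(P)$. So the right side agrees on $A$ with a polynomial in $\mathbb F[X,Z_0]$ of $X$-degree at most $k+2e$. Dividing by the constant and renaming $Z_0$ as $Z$ gives (4.2). ∎

### 4.3 Proof of Theorem 1.6

Apply Theorem 4.1 with $l=1$. Here $Q=q$, because $2\le n\le q$. Let $g_*(X)\ne0$ be the coefficient of the highest power $Z^s$ of $Z$ in $g(X,Z)$.

Let $z\notin E$, and let $u_0+zu_1$ agree on $A$ with a polynomial $P$ of degree at most $k$. The coefficient of $Z^{s+1}$ in (4.2) shows that $g_*u_1$ has degree at most $k+2e$ on $A$. The same holds for $g_*u_0$, which equals $g_*P-zg_*u_1$ on $A$.

By (4.1), Theorem 1.6 holds with the polynomial $g_*$. We record the slightly stronger bounds obtained: $\deg g_*\le e$, the degrees on $A$ are at most $k+2e$, and $|E|<q^{2m-1}$. ∎

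## 5 Correlated Agreement over Lines: List-Decoding Radius

### 5.1 Lists of vector-valued words

For an $\mathbb F$-vector space $W$, a polynomial with coefficients in $W$ defines a word in $W^{\mathcal D}$. The following projection argument is standard.

**Lemma 5.1.** Let $d<n$ and $L=L(d,\delta)$, and suppose $2L\le|\mathbb F|$. Then every word in $W^{\mathcal D}$ is $\delta$-close to at most $2L$ polynomials of degree at most $d$ with coefficients in $W$.

*Proof.* Suppose there are $N=2L+1$ such polynomials. We may assume that $W$ has finite dimension. Apply a uniformly random linear functional $W\to\mathbb F$ to the word and to the polynomials.

Two distinct polynomials have the same image with probability at most $1/|\mathbb F|$. The expected number of colliding pairs is therefore at most $NL/|\mathbb F|\le N/2$. So some functional leaves at least $N/2>L$ distinct images. All of them are $\delta$-close to the image of the word, a contradiction. ∎

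### 5.2 Cancellation at a single coordinate

A pair of codewords close to $(u_0,u_1)$ can create exceptional points by cancelling an error at one coordinate. The next lemma bounds the number of such points, however many pairs there are.

**Lemma 5.2.** For all $u_0,u_1\in\mathbb F^{\mathcal D}$ there is a set $E'\subseteq\mathbb F$ with $|E'|\le nq^m$ and the following property. Let $(p_0,p_1)$ be polynomials of degree at most $k$ that agree with $(u_0,u_1)$ on more than $k+e$ points. If $x\in\mathcal D$ and $z\in\mathbb F$ satisfy
$$(u_0(x),u_1(x))\ne(p_0(x),p_1(x))\quad\text{and}\quad u_0(x)+zu_1(x)=p_0(x)+zp_1(x),$$
then $z\in E'$.

*Proof.* We may assume that some such pair $(p_0,p_1)$ exists. Fix the relation $\sum_{j<m}h_jw_j=v$ of Lemma 4.3, with $l=1$ and $Q=q$.

For any such pair, put $p^{(j)}=\sigma^j(p_0)+Z_j\sigma^j(p_1)$. The polynomials $\sum_jh_jp^{(j)}$ and $v$ have $X$-degree at most $k+e$ and agree on more than $k+e$ points. Hence
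$$\sum_jh_jp^{(j)}=v. \tag{5.1}$$

Fix $x\in\mathcal D$, and let $(X-x)^\nu$ be the highest power dividing all the $h_j$. By (5.1) it also divides $v$. Let $a_j$ and $b$ be the values at $X=x$ of $h_j/(X-x)^\nu$ and $v/(X-x)^\nu$, and put
$$c=\sum_ja_jw_j(x)-b.$$
The $a_j$ and $c$ are polynomials in $Z_0,\dots,Z_{m-1}$ that do not depend on $(p_0,p_1)$ or on $z$. Some $a_j$ is nonzero. By Lemma 4.3 and (4.1), they all have individual degrees at most $e+1<q$.

Now let $(p_0,p_1)$, $x$ and $z$ be as in the statement, and put $\epsilon=u_1(x)-p_1(x)$. Then $\epsilon\ne0$ and $u_0(x)-p_0(x)=-z\epsilon$. Equation (5.1) gives $b=\sum_ja_jp^{(j)}(x)$, and so
$$c=\sum_ja_j\cdot\sigma^j(\epsilon)\cdot\big(Z_j-\sigma^j(z)\big). \tag{5.2}$$

Let $\mathbf z=(z,\sigma z,\dots,\sigma^{m-1}z)$. If $c$ is a nonzero polynomial, then (5.2) shows that $c(\mathbf z)=0$. If $c$ is the zero polynomial, differentiate (5.2) with respect to $Z_j$ and evaluate at $\mathbf z$. This gives $a_j(\mathbf z)=0$ for every $j$.

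In both cases $\mathbf z$ is a zero of a nonzero polynomial determined by $x$. By Lemma 4.2, fewer than $q^m$ values of $z$ arise for each $x$. Take $E'$ to be the union of these sets over $x\in\mathcal D$. ∎

### 5.3 Proof of Theorem 1.2

Let $L=L(k',\delta)$. If $2L>|\mathbb F|$ there is nothing to prove, so assume $2L\le|\mathbb F|$. Fix a line $u_0+Zu_1$. Take $g=g_*$ and $E$ from Section 4.3, and $E'$ from Lemma 5.2. Since $n\le q$ and $m\ge2$,
$$|E\cup E'|\le q^{2m-1}+q^{m+1}\le q^{2m}\le q^{4/\eta}.$$
Let $S$ be the set of exceptional points outside $E\cup E'$. We show that $|S|\le2L$.

#### 5.3.1 Step 1: Assigning a list element to each point

For each $z\in S$, fix a set $A_z$ as in Definition 1.1, and let $P_z$ be the polynomial of degree at most $k$ that agrees with $u_0+zu_1$ on it. Then $|A_z|\ge(1-\delta)n>k+2e+1$.

By Section 4.3, $(gu_0,gu_1)$ agrees on $A_z$ with a pair $(v_0,v_1)$ of polynomials of degree at most $k+2e$. Assign this pair to $z$. By Lemma 5.1 with $W=\mathbb F^2$, at most $2L$ pairs are assigned. Comparing values on $A_z$ gives the polynomial identity
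$$v_0+zv_1=gP_z. \tag{5.3}$$

#### 5.3.2 Step 2: The assignment is injective

Suppose that distinct $z,z'\in S$ receive the same pair. Put $p_1=(P_z-P_{z'})/(z-z')$ and $p_0=P_z-zp_1$. These have degree at most $k$, and (5.3) gives $v_0=gp_0$ and $v_1=gp_1$.

Hence $(u_0,u_1)$ agrees with $(p_0,p_1)$ at every point of $A_z$ that is not a root of $g$. There are more than $k+e$ such points. Since $A_z$ witnesses that $z$ is exceptional, the two pairs differ at some $x\in A_z$. At that point,
$$u_0(x)+zu_1(x)=P_z(x)=p_0(x)+zp_1(x).$$
Lemma 5.2 gives $z\in E'$, a contradiction. So $|S|\le2L$. ∎

## 6 Correlated Agreement in Generalized Settings

### 6.1 Curves

We use the unique-decoding theorem for curves.

**Theorem 6.1 ([BCIKS20, Theorem 6.1]).** Let $T\subseteq\mathbb F$, let $2e\le|T|-k-1$, and let $u_0,\dots,u_l\in\mathbb F^T$. Suppose that for more than $l|T|$ values of $z$, the word $\sum_tz^tu_t$ differs from a polynomial of degree at most $k$ in at most $e$ positions. Then there are polynomials $p_0,\dots,p_l$ of degree at most $k$ such that $(u_t)_t$ and $(p_t)_t$ differ in at most $e$ positions.

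*Proof of Theorem 1.7(1).* We may assume $2L\le|\mathbb F|$. Take $g(X,Z)$ and $E$ from Theorem 4.1. For each exceptional $z\notin E$, fix $A_z$ and $P_z$ as in Section 5.3, and assign to $z$ a polynomial $v$ satisfying (4.2) on $A_z$.

Each such $v$ is $\delta$-close to the fixed word $x\mapsto g(x,Z)u(x,Z)$. By Lemma 5.1 with $W=\mathbb F[Z]$, at most $2L$ polynomials $v$ occur. It suffices to show that each is assigned to at most $l\cdot n$ points.

Fix $v$, and let
$$T=\{x\in\mathcal D:g(x,Z)u(x,Z)=v(x,Z)\}.$$
If $v$ is assigned to $z$, then $A_z\subseteq T$, and so $|T|>k+2e+1$. Comparing values on $A_z$ gives $v(X,z)=g(X,z)P_z(X)$. The polynomial $g(X,z)$ is nonzero, because $Z-z$ does not divide $g$. Hence $u(z)$ and $P_z$ differ in at most $e$ positions of $T$.

Suppose that $v$ is assigned to more than $l\cdot n$ points. Theorem 6.1 gives $p(X,Z)=\sum_tZ^tp_t(X)$ such that $u(x,Z)=p(x,Z)$ for all $x\in T$ outside a set $T'$ of size at most $e$. For each of these points $z$, the polynomials $P_z$ and $p(X,z)$ agree on at least $|T|-2e>k$ positions, and so are equal.

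Since $A_z$ witnesses that $z$ is exceptional, it contains some $x\in T'$. Then $z$ is a root of the nonzero polynomial $u(x,Z)-p(x,Z)$, which has degree at most $l$. This allows at most $l\cdot e\le l\cdot n$ values of $z$, a contradiction. ∎

### 6.2 Affine spaces

The reduction to lines is a standard averaging argument; compare [BCIKS20, Lemma 6.3] and [BCGM26].

*Proof of Theorem 1.7(2).* For $\mathbf y\in\mathbb F^l$ write $d(\mathbf y)=\sum_{t\ge1}y_tu_t$. Let $\pi$ be the probability that the conclusion fails. For each failing $\mathbf z$, fix a witnessing set $A_{\mathbf z}$. Some $u_t$ with $t\ge1$ does not have degree at most $k$ on $A_{\mathbf z}$, since otherwise $u_0$ would have degree at most $k$ there too. So the $\mathbf y$ for which $d(\mathbf y)$ has degree at most $k$ on $A_{\mathbf z}$ form a proper subspace.

Choose $\mathbf z,\mathbf y\in\mathbb F^l$ and $s\in\mathbb F$ uniformly and independently. With probability at least $\pi(1-1/|\mathbb F|)$, the point $s$ is exceptional for the line
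$$\big(u_0+d(\mathbf z-s\mathbf y)\big)+Z\,d(\mathbf y).$$
This line is independent of $s$, so the probability is also at most $B(k,\delta)/|\mathbb F|$. Thus $\pi\le B(k,\delta)/(|\mathbb F|-1)$, and Theorem 1.2 finishes the proof. ∎

### 6.3 Algebraic geometry codes

Here $n$ may be much larger than $q$, so we need a relation of very low degree in the $Z_j$. In exchange we allow the denominator to depend on $z$.

*Proof of Theorem 3.1.* In this proof $e=\lfloor\eta n/2\rfloor$, $m=\lceil4/\eta\rceil$ and $\sigma(a)=a^q$. By weak approximation there is an $\mathbb F_q$-divisor $H$ of degree $e+\mathfrak g$ with support disjoint from $\mathcal P$. Riemann's inequality gives $\dim\mathcal L(H)\ge e+1$. The map $\sigma$ acts on the Riemann–Roch spaces of $\mathbb F_q$-divisors through the constants, and commutes with evaluation on $\mathcal P$.

**Step 1: A multilinear relation.** Put $w_j=\sigma^j(u_0)+Z_j\sigma^j(u_1)$ for $0\le j<m$. We seek $h_0,\dots,h_{m-1}$, where $h_j$ is a multilinear polynomial in the variables $Z_i$, $i\ne j$, with coefficients in $\mathcal L(H)$, such that
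$$\sum_jh_jw_j=0\quad\text{on }\mathcal P. \tag{6.1}$$
There are at least $m(e+1)2^{m-1}$ unknowns. The left side is multilinear, so there are $n2^m$ linear equations. Since $m(e+1)>2n$, there is a solution with some $h_j\ne0$. Fix this $j$.

Apply Lemma 4.2 to a nonzero coordinate of $h_j$ in a basis of $\mathcal L(H)$. It shows that $h_j$ remains nonzero under the substitution $Z_i=\sigma^i(z)$, $i\ne j$, for all but fewer than $q^m$ values of $z$. Discard those values.

**Step 2: Rational explanations.** Let $z$ be a remaining $\delta$-close point. Choose $P_z\in\mathcal L(\Gamma)$ and a set $A_z$ of size $a=\lceil(1-\delta)n\rceil$ on which $u_0+zu_1=P_z$.

Make the above substitution in (6.1). On $A_z$, every $w_i$ with $i\ne j$ becomes $\sigma^i(P_z)$. Compare the coefficients of $1$ and $Z_j$, and apply $\sigma^{-j}$. This gives a nonzero $g\in\mathcal L(H)$ and $v_0,v_1\in\mathcal L(\Gamma+H)$ with $gu_t=v_t$ on $A_z$ for $t=0,1$.

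Call $(f_0,f_1)=(v_0/g,v_1/g)$ the *explanation* of $z$. The function $v_0+zv_1-gP_z\in\mathcal L(\Gamma+H)$ vanishes at $a>k+e+\mathfrak g$ points, and so is zero. Thus $f_0+zf_1=P_z$.

**Step 3: There are few explanations.** If $z$ and $z'$ have different explanations, then some $g'v_t-gv_t'$ is a nonzero element of $\mathcal L(\Gamma+2H)$ that vanishes on $A_z\cap A_{z'}$. So $|A_z\cap A_{z'}|\le\beta n$, where
$$\beta=\frac{k+2\mathfrak g+2e}{n}\le(1-\delta)^2-\eta.$$
Take one set $A_z$ for each of the $N$ distinct explanations. By Cauchy–Schwarz, $(Na)^2/n\le Na+N^2\beta n$. Hence $N\le1/\eta$.

**Step 4: Conclusion.** Some explanation $(f_0,f_1)$ is shared by more than $1/\tau$ points, and so by at least two. The identities $f_0+zf_1=P_z$ then give $f_0,f_1\in\mathcal L(\Gamma)$. A position at which $(u_0,u_1)\ne(f_0,f_1)$ lies in $A_z$ for at most one of these points $z$. So one of these sets $A_z$ contains at most $\tau n$ such positions, and the two pairs agree on the rest of it. ∎

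## 7 Applications to Equivalence of Radii and FRI Soundness

### 7.1 Proofs of the equivalences

*Proof of Proposition 1.3.* Let $N$ be the smaller of $L(k+1,\delta)$ and $\lceil(|\mathbb F|-n)/(k+1)\rceil$. Take $N$ distinct polynomials of degree at most $k+1$ that are $\delta$-close to a word $w$. At a uniform point $b\in\mathbb F\setminus\mathcal D$, the expected number of pairs with equal values is at most
$$\binom N2\frac{k+1}{|\mathbb F|-n}\le\frac N2 .$$
Fix $b$ at which the polynomials take at least $N/2$ distinct values.

Put $u_0(x)=1/(x-b)$ and $u_1(x)=w(x)/(x-b)$. The word $u_0$ agrees with any polynomial of degree at most $k$ on at most $k+1$ points, so it is $\delta$-far. If $P$ is one of our polynomials and $P(b)\ne0$, let $z=-1/P(b)$. Then $(1+zP)/(X-b)$ is a polynomial of degree at most $k$, and it agrees with $u_0+zu_1$ wherever $P$ agrees with $w$. So the line has at least $N/2-1$ close points. ∎

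*Proof of Corollary 1.4.* Apply Proposition 1.3 with $k'$ in place of $k$. By hypothesis the second term of the minimum exceeds $2G(k',\delta)+2$. Hence $L(k',\delta)\le L(k'+1,\delta)\le2G(k',\delta)+2$. Now apply Theorem 1.2. ∎

For Corollary 1.5 we use a theorem of Gopalan, Guruswami and Raghavendra [GGR11]. Suppose a code has relative distance $\Delta$ and list size $L$ at a radius $\delta<\Delta$. Then every interleaving of it has list size at most $\binom{s+s'}{s'}L^{s'}$ at radius $\delta$, where
$$s=\Big\lceil\frac{\delta}{\Delta-\delta}\Big\rceil,\qquad s'=\Big\lceil\log_2\frac{\Delta}{\Delta-\delta}\Big\rceil .$$

*Proof of Corollary 1.5.* Let $0<\delta<\delta_{\rm list}(R')$, so that $\delta<1-R'$. A basis of $\mathbb F$ over $\mathbb F_{q_n}$ identifies an RS code over $\mathbb F$ on $\mathcal D_n$ with an interleaving of the corresponding code over $\mathbb F_{q_n}$. By [GGR11], $L(\lfloor R'n\rfloor,\delta)\le n^{O(1)}$ uniformly in $\mathbb F$. For large $n$, Theorem 1.2 applies with $\eta=R'-R$, and gives $B(\lfloor Rn\rfloor,\delta)\le n^{O(1)}$. This proves the first inequality.

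The second inequality follows from $G\le B$. The third follows from Proposition 1.3, applied to a sufficiently large extension $\mathbb F$. Finally, $\delta_{\rm list}$ is nonincreasing, so it is continuous outside a countable set. At a point of continuity, let $R'$ decrease to $R$. ∎

### 7.2 FRI soundness

**The protocol.** Let $\mathcal D_0=\mathcal D,\mathcal D_1,\dots,\mathcal D_r$ be subsets of $\mathbb F_q$. For each $i<r$, let $\phi_i\in\mathbb F_q[X]$ be a quadratic polynomial that maps $\mathcal D_i$ two-to-one onto $\mathcal D_{i+1}$. Assume that $2^r$ divides $k+1$, and put $k_i=(k+1)/2^i-1$. Every $f^{(i)}:\mathcal D_i\to\mathbb F$ has a unique decomposition
$$f^{(i)}(x)=u_0^{(i)}(\phi_i(x))+x\,u_1^{(i)}(\phi_i(x)),\qquad u_0^{(i)},u_1^{(i)}\in\mathbb F^{\mathcal D_{i+1}}.$$

The input is $f^{(0)}$. In round $i$ of the COMMIT phase, the verifier sends a uniform $z_i\in\mathbb F$ and the prover replies with $f^{(i+1)}$. The last function $f^{(r)}$ is sent as a polynomial of degree at most $k_r$.

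One repetition of the QUERY phase samples a uniform $x_0\in\mathcal D_0$ and puts $x_{i+1}=\phi_i(x_i)$. It checks that $f^{(i+1)}$ and $u^{(i)}_0+z_iu^{(i)}_1$ agree at $x_{i+1}$, for every $i<r$.

**Theorem 7.1 (FRI soundness).** Let $\eta>0$ and $0<\delta<1-\rho-\eta$, and let $L=L(k+\lfloor\eta n\rfloor,\delta)$ be the list size on $\mathcal D_0$. If $f^{(0)}$ is $\delta$-far from $\mathrm{RS}[\mathbb F,\mathcal D_0,k]$, then for any prover, the verifier with $t$ independent query repetitions accepts with probability at most
$$r\cdot\frac{q^{4/\eta}+2L}{|\mathbb F|}+(1-\delta)^t .$$

*Proof.* Composition with $\phi_{i-1}\circ\dots\circ\phi_0$ preserves relative distance and multiplies degrees by $2^i$. Also $2^i(k_i+\lfloor\eta|\mathcal D_i|\rfloor)\le k+\lfloor\eta n\rfloor$. So on $\mathcal D_i$, the list size for degree $k_i+\lfloor\eta|\mathcal D_i|\rfloor$ and radius $\delta$ is at most $L$.

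The line $u_0^{(i)}+Zu_1^{(i)}$ is fixed before $z_i$ is chosen. By Theorem 1.2, except with probability $r(q^{4/\eta}+2L)/|\mathbb F|$, no $z_i$ is exceptional for its line, for degree $k_{i+1}$ and radius $\delta$. Assume this from now on.

Let $A_0$ be the set of starting points $x_0$ that pass all checks, and let $A_{i+1}=\phi_i(A_i)$. Suppose that $|A_0|\ge(1-\delta)n$. Then every $A_i$ has density at least $1-\delta$ in $\mathcal D_i$. We show by downward induction that $f^{(i)}$ has degree at most $k_i$ on $A_i$.

This holds for $i=r$. If it holds for $i+1$, the checks show that $u_0^{(i)}+z_iu_1^{(i)}$ has degree at most $k_{i+1}$ on $A_{i+1}$. Since $z_i$ is not exceptional, so do $u_0^{(i)}$ and $u_1^{(i)}$. Hence $f^{(i)}$ has degree at most $2k_{i+1}+1=k_i$ on $A_i$.

The case $i=0$ contradicts the assumption on $f^{(0)}$. So each repetition passes with probability less than $1-\delta$. ∎

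**Discussion and two open questions.** We have proved no new list-size bound. On polynomial-size subfield domains, our results reduce the proximity gap problem to that classical one. The first open question is whether $q^{4/\eta}$ can be replaced by $n^{O_\eta(1)}$ in small characteristic, which would remove the subfield hypothesis. The second is to determine the best exponent in Theorem 1.6, which lies between $\log_2(1/\eta)-O(1)$ and $4/\eta$.

## A The Exponent Must Depend on the Slack

The following example uses subspace polynomials, as do the constructions of [BKR10, BGKS20, BCHKS25].

**Proposition A.1.** Let $c\ge1$ and $b\ge c+3$ be integers. Put $q=2^b$, $\mathcal D=\mathbb F_q$, $k=2^{b-c-2}$ and $\eta=2^{-c-3}$. Over every sufficiently large extension $\mathbb F$ there is a line with the following property. For every nonzero $g$ of degree at most $\eta n/2$, the Agreement property of Theorem 1.6 fails for at least $2^{-c^2}q^c$ values of $z$.

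*Proof.* Let $a=b-c$, and let $U$ be the $\mathbb F$-span of the functions $x\mapsto x^{2^j}$ on $\mathbb F_q$. There are at least $2^{c(b-c)}=2^{-c^2}q^c$ subspaces $A\subseteq\mathbb F_q$ of dimension $a$ over $\mathbb F_2$.

For each of them, $\Lambda_A=\prod_{x\in A}(X-x)$ is a linearized polynomial of degree $2^a$. Hence every $u\in U$ agrees on $A$ with a unique linearized polynomial of degree at most $2^{a-1}=2k$. Let $y_A(u)$ be its coefficient of $X^{2k}$. Then $y_A$ is a nonzero linear functional on $U$, and $u$ has degree at most $k$ on $A$ exactly when $y_A(u)=0$.

For $A\ne A'$, the functionals $y_A$ and $y_{A'}$ are not proportional. To see this, let $\Lambda_{A'}-\Lambda_A$ have degree $2^d$, where $d\le a-1$, and put $u=\Lambda_{A'}^{2^{a-1-d}}$. This word vanishes on $A'$. On $A$ it equals $(\Lambda_{A'}-\Lambda_A)^{2^{a-1-d}}$, which has degree exactly $2k$. So $y_{A'}(u)=0\ne y_A(u)$.

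For large $\mathbb F$ we can therefore choose $u_0,u_1\in U$ so that every $y_A(u_1)$ is nonzero and the values $z_A=-y_A(u_0)/y_A(u_1)$ are distinct. The word $u_0+z_Au_1$ has degree at most $k$ on $A$. On the other hand, $gu_1$ agrees on $A$ with a polynomial of degree exactly $2k+\deg g<|A|$. Since $k'=3k/2<2k$, the word $gu_1$ does not have degree at most $k'$ on $A$. ∎
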